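\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\bPhi{\mathbf{\Phi}}
\def\blam{\boldsymbol{\lambda}}
\def\ibb{\boldsymbol{b}}
\def\ibq{\boldsymbol{q}}
\def\ibs{\boldsymbol{s}}
\def\ibu{\boldsymbol{u}}
\def\ibw{\boldsymbol{w}}
\def\ibx{\boldsymbol{x}}
\def\iby{\boldsymbol{y}}
\def\ibz{\boldsymbol{z}}
\def\ibI{\boldsymbol{I}}
\def\tr{^{\mathrm{T}}}

\begin{document}

\title{A Short Proof of Global Stability for the Improved LPNN-LCA
Framework Based on a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit recovers a sparse signal by minimizing the $l_1$-norm under linear measurement constraints. Wang, Feng, and Leung designed an analog network for this task from the Lagrange programming neural network (LPNN) and the locally competitive algorithm (LCA). Their main theorem asserts that the network is globally stable and converges to a solution. However, the derivative of their Lyapunov function can vanish away from equilibrium, so their approach needs a further argument, normally LaSalle's invariance principle and a study of invariant sets. We show that one affine substitution makes this stage unnecessary. In the new variables, a three-line calculation shows that a sum of three squares has negative derivative at every state that is not an equilibrium. The theorem follows, with no uniqueness assumption. The same calculation gives an explicit range of step sizes for which the discrete update converges.
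\end{abstract}

\begin{IEEEkeywords}
Basis pursuit, LPNN, LCA, strict Lyapunov function.
\end{IEEEkeywords}

\section{Introduction}\label{section1}
In sparse approximation, a signal $\ibx\in\mathbb{R}^n$ with few nonzero entries has to be found from an observation $\ibb=\bPhi\ibx$, where $\bPhi\in\mathbb{R}^{m\times n}$ has rank $m<n$. A standard convex model for this task is basis pursuit (BP)~\cite{bp}:
\begin{equation}\label{eq-bp}
\min\ \|\ibx\|_1\qquad\text{s.t.}\quad\bPhi\ibx=\ibb.
\end{equation}

Analog neural networks solve such problems by letting a circuit settle. LPNN~\cite{lpnn} deals with the constraints, and LCA~\cite{lca} deals with the nonsmooth objective. Feng \emph{et al.}~\cite{feng} joined the two and obtained local convergence. Wang, Feng, and Leung~\cite{wfl} then added a projection term to the multiplier dynamics. Their main result, \cite[Theorem~2]{wfl}, says that the resulting network is globally asymptotically stable and converges to a solution of~\eqref{eq-bp}.\footnote{A later journal article~\cite{wfl2} also reports a globally stable LPNN model. We have seen only its abstract, and our comparisons refer to~\cite{wfl}.}

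The argument in~\cite{wfl} shows that the Euclidean distance to an equilibrium cannot increase, and refers to~\cite{liu} for convergence. However, the derivative of this distance can be zero while the state is still moving (see Section~\ref{section5}). The usual way to complete such an argument has three steps: (i)~apply LaSalle's principle, which rests on the invariance of limit sets~\cite{khalil}; (ii)~prove that a trajectory along which the derivative stays zero is stationary; (iii)~center the Lyapunov function at a cluster point to obtain a single limit. Invariance arguments are also used in recent work on saddle flows~\cite{you} and on the closely related proportional-integral proximal dynamics~\cite{pipgd}.

Another approach is to choose a better Lyapunov function. Qu and Li~\cite{quli} use a quadratic function with primal-dual cross terms for smooth, strongly convex problems, and Chen and Wei~\cite{chenwei} recover exponential stability of a primal-dual flow by a change of variables. Problem~\eqref{eq-bp} is neither smooth nor strongly convex, and its network may have a continuum of equilibria. Nevertheless, the same general idea works. Our contribution is the substitution~\eqref{eq-sub} and the identity~\eqref{eq-key}, which replaces the energy calculation of~\cite{wfl} and removes steps (i) and (ii). We keep step (iii), which is Opial's argument~\cite{opial}; Bo\c{t} and Csetnek~\cite{bot} combine it with a square-integrable velocity, as we do. Theorem~1 and Lemma~2 below are standard facts also used in~\cite{wfl}, and we prove them again. Beyond calculus and linear algebra, we assume only the existence and uniqueness theorem for Lipschitz differential equations and the Lagrange multiplier rule.

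Section~\ref{section2} recalls the network. Section~\ref{section3} changes the variables and describes the equilibria. Section~\ref{section4} proves the main theorem. Section~\ref{section5} gives two examples, and Section~\ref{section6} concludes.

\section{Background}\label{section2}
\subsection{Notation}
Bold letters stand for vectors and matrices, $\ibI$ is the identity matrix, and $\|\cdot\|$ is the Euclidean norm. A dot denotes a time derivative, a star marks a value at an equilibrium, and a tilde marks the deviation from that value, as in $\tilde\ibx=\ibx-\ibx^*$. Throughout, $\bPhi$ has rank $m$ and $\ibb\in\mathbb{R}^m$ is arbitrary.

\subsection{Locally Competitive Algorithm}
In LCA, an internal state $\ibu\in\mathbb{R}^n$ determines the output $\ibx=T(\ibu)$ by soft thresholding:
\begin{equation}\label{eq-T}
x_i=\operatorname{sign}(u_i)\max\{|u_i|-1,0\}.
\end{equation}
Equivalently, $u_i-x_i=\operatorname{sign}(x_i)$ when $x_i\neq0$, and $|u_i-x_i|\leq1$ when $x_i=0$. In terms of the subdifferential,
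\begin{equation}\label{eq-subdiff}
\ibx=T(\ibu)\iff\ibu-\ibx\in\partial\|\ibx\|_1.
\end{equation}

\subsection{The Improved LPNN-LCA Framework}
The network of~\cite[(20)]{wfl} has state $\ibw=(\ibu,\blam)\in\mathbb{R}^n\times\mathbb{R}^m$, output $\ibx=T(\ibu)$, and dynamics
\begin{subequations}\label{eq-net}
\begin{align}
\dot\ibu&=\ibx-\ibu-\bPhi\tr\blam,\\
\dot\blam&=\bPhi\ibx-\ibb+\bPhi\dot\ibu.
\end{align}
\end{subequations}
The vector field is globally Lipschitz because $T$ is. Hence each initial state gives a unique continuously differentiable trajectory, defined for all $t\geq0$.

\section{Development of the Transformed Dynamics}\label{section3}
\subsection{The Change of Variables}
Introduce a new state $\ibz=(\ibq,\iby)\in\mathbb{R}^n\times\mathbb{R}^m$ by
\begin{equation}\label{eq-sub}
\ibu=\ibq-\bPhi\tr\iby,\qquad\blam=\iby+2(\bPhi\ibq-\ibb).
\end{equation}
The next lemma shows that $\ibq$ acts as an estimate of the signal and that $\iby$ integrates its constraint residual.

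\textbf{Lemma 1}:
{\it The substitution~\eqref{eq-sub} is an affine bijection, and it turns~\eqref{eq-net} into
\begin{equation}\label{eq-new}
\dot\ibq+\bPhi\tr\dot\iby=\ibx-\ibq,\qquad\dot\iby=\bPhi\ibq-\ibb,
\end{equation}
where $\ibx=T(\ibq-\bPhi\tr\iby)$.}

Proof: Eliminating $\iby$ from~\eqref{eq-sub} gives $(\ibI+2\bPhi\tr\bPhi)\ibq=\ibu+\bPhi\tr(\blam+2\ibb)$. The matrix is positive definite, so the map is bijective. Along a solution of~\eqref{eq-new},
\begin{align*}
\dot\ibu&=\ibx-\ibq-2\bPhi\tr\dot\iby=\ibx-\ibu-\bPhi\tr\blam,\\
\dot\blam-\bPhi\dot\ibu&=\dot\iby+\bPhi(\dot\ibq+\bPhi\tr\dot\iby)=\bPhi\ibx-\ibb.
\end{align*}
Thus the bijection carries the vector field of~\eqref{eq-new} to that of~\eqref{eq-net}. $\blacksquare$

\subsection{Properties Analysis}
We use the multiplier rule in the following form~\cite[Theorem~27.4]{rock}: if $f:\mathbb{R}^n\to\mathbb{R}$ is convex, then a point $\ibx$ of the affine set $\{\bPhi\ibx=\ibb\}$ minimizes $f$ on that set if and only if $-\bPhi\tr\blam\in\partial f(\ibx)$ for some $\blam$.

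\textbf{Theorem 1}:
{\it The network~\eqref{eq-net} has an equilibrium, and its outputs at equilibria are exactly the solutions of~\eqref{eq-bp}.}

Proof: A state is an equilibrium if and only if its output satisfies $\ibu-\ibx=-\bPhi\tr\blam$ and $\bPhi\ibx=\ibb$. By~\eqref{eq-subdiff}, the equilibria are therefore the states $(\ibx-\bPhi\tr\blam,\blam)$ for which $\bPhi\ibx=\ibb$ and $-\bPhi\tr\blam\in\partial\|\ibx\|_1$, and such a state has output $\ibx$. By the multiplier rule, these outputs are exactly the solutions of~\eqref{eq-bp}. A solution exists because a norm attains its minimum on a nonempty closed subset of $\mathbb{R}^n$. $\blacksquare$

\section{Global Stability Analysis}\label{section4}
The threshold enters the stability calculation through one inequality.

\textbf{Lemma 2}:
{\it If $\ibx=T(\ibu)$ and $\ibx^*=T(\ibu^*)$, then $\tilde\ibx\tr(\tilde\ibu-\tilde\ibx)\geq0$.}

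Proof: By~\eqref{eq-T}, both $x_i$ and $u_i-x_i$ are nondecreasing functions of $u_i$. So every product $\tilde x_i(\tilde u_i-\tilde x_i)$ is nonnegative. $\blacksquare$

We now state \cite[Theorem~2]{wfl} precisely. Since equilibria need not be unique, global asymptotic stability refers to the set of equilibria, as in~\cite{ozaslan}. If that set is a single point, this is the classical notion.

\textbf{Theorem 2}:
{\it There is a constant $C$, depending only on $\bPhi$, such that every trajectory of~\eqref{eq-net} has the following properties.
\begin{itemize}
\item[(a)] $\|\ibw(t)-\ibw^*\|\leq C\|\ibw(0)-\ibw^*\|$ for every equilibrium $\ibw^*$ and all $t\geq0$.
\item[(b)] The state $\ibw(t)$ converges to an equilibrium, and the output $\ibx(t)$ converges to a solution of~\eqref{eq-bp}.
\end{itemize}
In particular, each equilibrium is Lyapunov stable, and the set of equilibria is globally asymptotically stable.}

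Proof: By Lemma~1, we may work with~\eqref{eq-new}. Fix any equilibrium $\ibz^*$; one exists by Theorem~1. Define
\begin{equation}\label{eq-V}
V=\tfrac12\|\tilde\ibq+\bPhi\tr\tilde\iby\|^2+\tfrac12\|\tilde\iby\|^2+\|\bPhi\tilde\ibq\|^2.
\end{equation}
The first two terms show that this quadratic form in $\tilde\ibz$ is positive definite. Put $\ibs=\dot\ibq+\bPhi\tr\dot\iby$. Since $\ibx^*=\ibq^*$ and $\bPhi\ibq^*=\ibb$, equations~\eqref{eq-sub} and~\eqref{eq-new} give
\[
\dot\iby=\bPhi\tilde\ibq,\qquad
\tilde\ibx=\tilde\ibq+\ibs,\qquad
\tilde\ibx-\tilde\ibu=\bPhi\tr\tilde\iby+\ibs.
\]
Therefore
\begin{align}
\dot V&=(\tilde\ibq+\bPhi\tr\tilde\iby)\tr\ibs+\tilde\iby\tr\bPhi\tilde\ibq+2\dot\iby\tr\bPhi\dot\ibq\nonumber\\
&=(\tilde\ibq+\ibs)\tr(\bPhi\tr\tilde\iby+\ibs)-\|\ibs\|^2+2\dot\iby\tr\bPhi\dot\ibq\nonumber\\
&=-\tilde\ibx\tr(\tilde\ibu-\tilde\ibx)-\|\dot\ibq\|^2-\|\bPhi\tr\dot\iby\|^2.\label{eq-key}
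\end{align}
By Lemma~2,
\begin{equation}\label{eq-D}
\dot V\leq-D(\ibz),\qquad D(\ibz):=\|\dot\ibq\|^2+\|\bPhi\tr\dot\iby\|^2.
\end{equation}
Through~\eqref{eq-new}, $D$ is a continuous function of the state. It vanishes only at equilibria, because $\bPhi\tr$ is injective.

By Lemma~1, $V$ is also a positive definite quadratic form in $\tilde\ibw$, with coefficients depending only on $\bPhi$. Since $V$ is nonincreasing, (a) follows, and the trajectory is bounded.

Integrating~\eqref{eq-D} gives $\int_0^\infty D(\ibz(t))\,dt<\infty$, so $D(\ibz(t_k))\to0$ for some sequence $t_k\to\infty$. Passing to a subsequence, we have $\ibz(t_k)\to\bar\ibz$. Then $D(\bar\ibz)=0$, so $\bar\ibz$ is an equilibrium and we may take $\ibz^*=\bar\ibz$ in~\eqref{eq-V}. This $V$ is nonincreasing and tends to zero along $t_k$. Hence $\ibz(t)\to\bar\ibz$, and (b) follows from Theorem~1 and the continuity of $T$. $\blacksquare$

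The same inequality applies to the discrete update~\cite[(21)]{wfl},
\begin{equation}\label{eq-euler}
\ibw^{k+1}=\ibw^k+\mu\dot\ibw^k,
\end{equation}
where $\dot\ibw^k$ is the vector field of~\eqref{eq-net} at $\ibw^k$. Let $\sigma_1\geq\dots\geq\sigma_m>0$ be the singular values of $\bPhi$, and put $L=1+\max\{\sigma_1^2,\,1/(2\sigma_m^2)\}$.

\textbf{Corollary 1}:
{\it If $0<\mu<1/L$, then~\eqref{eq-euler} converges to an equilibrium from every initial state, and $T(\ibu^k)$ converges to a solution of~\eqref{eq-bp}.}

Proof: Since~\eqref{eq-sub} is affine, the update reads $\ibz^{k+1}=\ibz^k+\mu\dot\ibz^k$. One step changes the quadratic function $V$ by $\mu\dot V+\mu^2R$, where
\[
R=\tfrac12\|\dot\ibq+\bPhi\tr\dot\iby\|^2+\tfrac12\|\dot\iby\|^2+\|\bPhi\dot\ibq\|^2
\]
and all quantities are evaluated at $\ibz^k$. The first term of $R$ is at most $D$, and the other two add up to at most $(L-1)D$. By~\eqref{eq-D}, $V$ drops by at least $\mu(1-\mu L)D(\ibz^k)$. So the iterates are bounded and $\sum_kD(\ibz^k)<\infty$, and the last paragraph of the preceding proof applies. $\blacksquare$

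\section{Illustrative Examples}\label{section5}
Two small cases explain the choice of $V$ and the form of Theorem~2. In both, $n=2$, $m=1$, and $b=1$.

\subsection{The Euclidean Distance Is Not Strict}
For $\bPhi=[1,\ \tfrac12]$, the only equilibrium is $\ibu^*=[2,\ \tfrac12]\tr$, $\lambda^*=-1$. At the state $\ibu=[3,\ \tfrac12]\tr$, $\lambda=-1$, we have $\dot\ibu=\mathbf{0}$ and $\dot\lambda=1$. The state is moving, and yet
\[
\frac{d}{dt}\,\tfrac12\|\ibw-\ibw^*\|^2=\tilde\ibu\tr\dot\ibu+\tilde\lambda\dot\lambda=0.
\]
Thus the strict inequality asserted after~\cite[(31)]{wfl} can fail even when the equilibrium is unique. By~\eqref{eq-D}, the function~\eqref{eq-V} has negative derivative at this state.

\subsection{Nonunique Equilibria}
For $\bPhi=[1,\ 1]$, every state $\ibu=[1+\theta,\ 2-\theta]\tr$, $\lambda=-1$ with $0\leq\theta\leq1$ is an equilibrium. No single point attracts all trajectories, so in general asymptotic stability can hold only for the set of equilibria.

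\section{Conclusion}\label{section6}
After the substitution~\eqref{eq-sub}, the improved LPNN-LCA network has an explicit quadratic Lyapunov function whose decay controls the whole velocity. Stability and convergence to a BP solution then follow from the single identity~\eqref{eq-key}, without an invariance principle or any analysis of invariant sets. The identity also covers the discrete update with $\mu<1/L$. This bound is only sufficient, and it does not reach the value $\mu=1$ reported in the experiments of~\cite{wfl}.

\end{document}
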